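# Sharp contamination thresholds for information consistency in heavy-tailed process functional regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Shi and Lee (2017) showed that heavy-tailed process functional regression is information consistent, assuming among other things that the estimated kernel parameters converge. We remove this assumption for the maximum-likelihood estimator and determine how many outlying subjects it can withstand. The results cover the Student $t$ and slash processes with known marginal mean, error variance and degrees of freedom. The sample contains $M$ regular subjects with square-integrable curves and up to $\varepsilon M$ arbitrary subjects. Each has $n$ observations, and $M/\log n\to\infty$.

For the squared exponential kernel with unrestricted parameters, worst-case information consistency holds if $\limsup\varepsilon n<1$ and fails if $\liminf\varepsilon n>1$. Suppose instead that the length-scales lie in a compact set and the covariates have a bounded density on a $p$-dimensional cube. Then it holds if and only if $\varepsilon=o\{n^{-1/(p+1)}(\log n)^{-p/(p+1)}\}$, and we find the exact limiting Kullback–Leibler risk at this scale. Both results come from upper and lower bounds for general kernel families under an entropy condition. Under a Gaussian process with unrestricted amplitude, one outlying subject makes the worst-case risk infinite.

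## 1 Introduction

Heavy-tailed processes are used in functional regression to keep a few unusual subjects from spoiling the inference for the others. Their consistency theory, however, does not say how many such subjects can be tolerated. In this paper, we answer that question for the Kullback–Leibler risk of the fitted model.

The Gaussian process (GP) functional regression model of Shi et al. (2007) represents each subject's departure from a common mean by a GP. Cao et al. (2017) replaced the GP by a scale mixture of GPs. Their heavy-tailed process functional regression (HPFR) model includes the Student $t$ (T), slash (SL) and contaminated-normal (CN) processes. The kernel parameter $\theta$ is shared by all subjects and is estimated by maximum likelihood.

A model is information consistent if its Kullback–Leibler divergence from the true law of $n$ observations is $o(n)$. Seeger et al. (2008) established this for GP regression, and van der Vaart and van Zanten (2011) obtained rates for Matérn and squared exponential priors. Extensions to other process models are due to Wang and Shi (2014) and Wang et al. (2016, 2017). Theorem 1 of Cao et al. (2017) gives information consistency of the HPFR model under three conditions:

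- **(C1)** the kernel is continuous in $\theta$ and $\widehat\theta$ converges almost surely;
- **(C2)** the true curve has bounded norm in the reproducing kernel Hilbert space (RKHS);
- **(C3)** the expected regret term, a log-determinant, is $o(n)$.

In that setting an outlying subject affects the others only through $\widehat\theta$, so (C1) sets the question of robustness aside. The condition is delicate even without outliers. For the squared exponential kernel, consistency of the maximum-likelihood estimator (MLE) from one densely observed curve was proved only recently by Qaqish et al. (2026), for a correctly specified GP and a compact parameter set.

The closest results on contamination concern breakdown in a fixed dimension $n$. Maronna (1976) found that M-estimators of an unstructured scatter matrix have breakdown point at most of order $1/n$. Dümbgen and Tyler (2005) obtained the value $1/(n+\nu)$ for the multivariate $t$ likelihood. Lopuhaä et al. (2022) studied high-breakdown S-estimators of structured covariance matrices. These results concern boundedness of an estimator, and do not give its information risk as $n$ grows.

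We analyse the MLE directly, with arbitrary outlying subjects and with no assumption that $\widehat\theta$ converges or stays bounded. For the kernels of Section 3, (C2) is weakened to square integrability and (C3) is dropped. In exchange, we need many more than $\log n$ regular subjects, a mixing law with a polynomial tail, and an entropy condition that these kernels satisfy for every design. The threshold has the classical order $1/n$ for the unrestricted squared exponential kernel. It is much larger when the length-scales lie in a compact set.

Section 2 describes the model and the contamination. Section 3 gives the thresholds for three families of kernels. Section 4 states the general bounds behind them, and Section 5 discusses their scope. The proofs are in the supplementary materials that follow.

## 2 Model

### 2.1 The HPFR model

As in the consistency theorem of Cao et al. (2017), only the covariance parameter $\theta$ is estimated. The marginal mean, the error variance and the mixing distribution are known. We subtract the mean and rescale so that the error variance parameter is one.

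Regular subject $m\in\{1,\dots,M\}$ has a curve $\tau_m$ and a design $X_m=(x_{m1},\dots,x_{mn})$ in $\mathcal X\subset\mathbb R^p$, where $n\ge2$. Its response is
$$
y_m=f_m+S_m^{1/2}e_m,\qquad f_m=(\tau_m(x_{m1}),\dots,\tau_m(x_{mn}))^\top .
$$
Here $e_m\sim \mathrm N_n(0,I)$, and $S_m$ is a copy of a positive variable $S$, written $\kappa(r)$ by Cao et al. All the $e_m$ and $S_m$ are independent of each other and of the curves and designs.

The GP has $S=1$, and for the CN process $S$ takes two values. The T process has $1/S\sim\mathrm{Gamma}(\nu/2,\nu/2)$, and the SL process has $1/S\sim\mathrm{Beta}(\nu,1)$.

Put
$$
g(d)=\mathrm E\{(2\pi S)^{-n/2}e^{-d/(2S)}\},\qquad p_\Sigma(y)=|\Sigma|^{-1/2}g(y^\top\Sigma^{-1}y).
$$
The true density of $y_m$ is $p_m^0(y)=g(\|y-f_m\|^2)$. Let $\{C_\theta\}$ be a family of bounded covariance kernels, and let $C_\theta(X)$ be the Gram matrix at a design $X$. The working density is $p_\theta(\cdot\mid X)=p_\Sigma$ with $\Sigma=I+C_\theta(X)$. We write $\Sigma_m(\theta)=I+C_\theta(X_m)$.

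With $\mathrm D$ the Kullback–Leibler divergence, define
$$
R_m(\theta)=\mathrm D[p_m^0,\ p_\theta(\cdot\mid X_m)],\qquad R(\theta)=\frac1M\sum_{m=1}^MR_m(\theta).
$$
Thus $\mathrm ER(\widehat\theta)/n$ is the quantity considered by Cao et al., averaged over the regular subjects. The estimate is held fixed inside the divergence.

### 2.2 Contaminated samples

We use contamination by addition (Donoho and Huber, 1983). At most $q$ outlying subjects, each with $n$ observations, are added to the sample. Their designs in $\mathcal X$ and their responses are arbitrary, and may depend on the regular data. Put $\varepsilon=q/M$. Both $M$ and $q$ may depend on $n$.

The likelihood of the whole sample need not attain its supremum. We therefore call $\widehat\theta$ an MLE if its log-likelihood is within one of the supremum. The worst-case risk is
$$
R^*=\sup R(\widehat\theta),
$$
where the supremum is over all such contaminations and all MLEs. We seek conditions under which $\mathrm ER^*/n\to0$. The case $q=0$ is ordinary information consistency. All our bounds on $R^*$ are measurable, and $\mathrm ER^*$ may be read as an outer expectation.

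## 3 An illustrative example: three families of kernels

The covariance structure of Cao et al. combines a squared exponential kernel with linear random-effects:
$$
C_\theta(x,x')=aK_w(x,x')+\sum_{l=1}^{p'}\phi_lz_l(x)z_l(x'),\qquad
K_w(x,x')=\exp\Big\{-\frac12\sum_{k=1}^pw_k(x_k-x_k')^2\Big\}. \tag{1}
$$
We allow $p'=0$. We also consider Matérn kernels of fixed smoothness $\varsigma>0$. These have unit diagonal and spectral density proportional to $(1+\sum_k\omega_k^2/w_k)^{-\varsigma-p/2}$.

**Theorem 1.** *Consider the T or SL process with fixed $\nu>0$, and let $M/\log n\to\infty$. Let the $x_{mi}$ be independent draws from a distribution $\mathcal U$. Let the $\tau_m$ be independent of the designs and drawn independently from a fixed law with $\mathrm E\int\tau_m^2\,d\mathcal U<\infty$. A common nonrandom curve is allowed.*

*(i) Take the family (1), with $a$, $w_k$ and $\phi_l$ ranging over all positive values. Let $\mathcal U$ be arbitrary, and let each $z_l$ be bounded and continuous with $\int|\log|z_l||\,d\mathcal U<\infty$. If $\limsup\varepsilon n<1$, then $\mathrm ER^*/n\to0$. If $\liminf\varepsilon n>1$, then $R^*=\infty$ almost surely for all large $n$.*

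*(ii) Take $C_\theta=aK_w$ with $K_w$ squared exponential, $a>0$, and $w$ in a compact subset of $(0,\infty)^p$. Let $\mathcal U$ have a bounded density on $\mathcal X=[-1,1]^p$. If*
$$
\varepsilon\, n^{1/(p+1)}(\log n)^{p/(p+1)}\to\gamma\in[0,\infty],
$$
*then*
$$
\frac1n\mathrm ER^*\longrightarrow\frac{(p!)^{1/p}}{2(p+1)^2}\,\gamma^{1+1/p}. \tag{2}
$$

*(iii) In the setting of (ii), replace $K_w$ by a Matérn kernel. If $\varepsilon\log n\to0$, then $\mathrm ER^*/n\to0$. This order cannot be improved in general: for the T process with $p\ge2$, $C_a(x,x')=ae^{-\|x-x'\|}$ and $\tau_m=0$, we have $\liminf\mathrm ER^*/n>0$ whenever $\varepsilon\log n\to\infty$.*

For instance, take one covariate in (ii) and $\varepsilon\sim\gamma/\sqrt{n\log n}$. The worst-case loss to a regular subject then tends to $\gamma^2/8$ per observation.

## 4 Information consistency

Define the regret term, the approximation term and the effective degrees of freedom of subject $m$ by
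$$
L_m(\theta)=\log|\Sigma_m(\theta)|,\qquad B_m(\theta)=f_m^\top\Sigma_m(\theta)^{-1}f_m,\qquad N_m(\theta)=\operatorname{tr}\{I-\Sigma_m(\theta)^{-1}\}.
$$
Their averages over the regular subjects are denoted by $L$, $B$ and $N$.

### 4.1 Convergent or bounded estimators

We first record a refinement of the argument of Seeger et al. (2008), which deals with (C2) and (C3). Let $\overline{\mathcal H}_\theta$ be the closure in $L^2(\mathcal U)$ of the RKHS of $C_\theta$.

**Proposition 1.** *Consider one subject with curve $\tau_0$ and covariates drawn independently from $\mathcal U$, and let $\mathrm ES^{-1}<\infty$. Suppose that $C_\theta(x,x')$ is jointly continuous, and is bounded locally uniformly in the Euclidean parameter $\theta$.*

*(a) If $\tau_0\in\overline{\mathcal H}_{\theta_0}$ and an estimator satisfies $\widehat\theta\to\theta_0$ almost surely, then $R(\widehat\theta)/n\to0$ almost surely.*

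*(b) If $\Theta_0$ is compact and $\tau_0\in\overline{\mathcal H}_\theta$ for every $\theta\in\Theta_0$, then $\mathrm E\sup_{\Theta_0}(L+B)=o(n)$ and $\mathrm E\sup_{\Theta_0}R=o(n)$.*

### 4.2 The maximum-likelihood estimator

We now condition on the curves and designs, which may be arbitrary. We use the following conditions.

- **(A1)** The variable $\log S$ has a density $h$ such that $e^{\alpha t/2}h(t)$ is bounded and nondecreasing for some $\alpha>0$. Also $\mathrm ES^{-j}\le(cj)^{cj}$ for some $c$ and all integers $j\ge1$.
- **(A2)** There is a constant $D$ such that, for every $T\ge nM$, some set of at most $T^D$ tuples $(\Sigma_1',\dots,\Sigma_M')$ of positive definite matrices has the following property. Whenever $\Sigma_m(\theta)\preceq e^TI$ for all $m$, one of the tuples satisfies $e^{-D/n}\Sigma_m'\preceq\Sigma_m(\theta)\preceq e^{D/n}\Sigma_m'$ for all $m$.
- **(A3)** $(q+1)\log n/M\to0$.

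The T process has $h(t)\propto\exp(-\nu t/2-\nu e^{-t}/2)$ and $\mathrm ES^{-j}\le(1+2j/\nu)^j$, so (A1) holds with $\alpha=\nu$. The SL process has $h(t)=\nu e^{-\nu t}1_{t>0}$, so (A1) holds with $\alpha=2\nu$. Lemma 5 verifies (A2) for the families of Section 3.

Put
$$
\rho=n+\alpha,\qquad r_n=\sqrt{\frac{\log(nM)}M}+\Big(\varepsilon+\frac1n\Big)\log n .
$$
Condition (A3) gives $r_n\to0$. Let $\Delta$ be the average of the smallest numbers $\Delta_m\ge0$ such that
$$
\sup_xC_\theta(x,x)\le e^{\Delta_m}\operatorname{tr}C_\theta(X_m)\quad\text{for all }\theta,
$$
with $\Delta_m=\infty$ if there is no such number. Stationary kernels have $\Delta=0$.

An *amplitude family* has the form $C_\theta=e^uK_w$ with $K_w(x,x)=1$. Here $\theta=(u,w)$ ranges over $\mathbb R\times W$, and $W$ is any index set. For such a family, define
$$
\overline\Gamma(k)=\sup\{L(\theta):N(\theta)\le k\},\qquad
\underline\Gamma(k)=\inf\{L(\theta):N(\theta)\ge k\},
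$$
with $\inf\emptyset=\infty$, and put $A_n=\sup_w\{L(0,w)+B(0,w)\}$.

**Theorem 2.** *Assume (A1)–(A3) and fix $\eta\in(0,1)$. There are a constant $c$, depending only on $\eta$, $D$ and the law of $S$, and a random variable $\xi\ge0$ with $\mathrm E\xi\le2nr_n$, such that the following statements hold whenever $r_n\le1/c$.*

*(a) If $\varepsilon\rho\le1-\eta$, then, with $0\cdot\infty=0$,*
$$
R^*\le\Big(\frac{1+\varepsilon\rho}{1-\varepsilon\rho}+cr_n\Big)\inf_\theta R(\theta)+c(\xi+\varepsilon\rho\Delta).
$$

*(b) Suppose that $\Delta<\infty$ and that every positive constant kernel is a pointwise limit of kernels in the family. If $\varepsilon(\rho-1)>1$, then $R^*=\infty$. This part needs only (A1), and holds for all $n\ge2$ and $M\ge1$.*

*(c) For an amplitude family and $k>0$,*
$$
R^*\le(\tfrac12+cr_n)\,\overline\Gamma(k)+c(A_n+\xi)\qquad\text{if }k\ge(1+\eta)\varepsilon\rho, \tag{3}
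$$
$$
(2+cr_n)R^*\ge\underline\Gamma(k)-c(A_n+\xi)\qquad\text{if }k\le(1-\eta)\varepsilon\rho. \tag{4}
$$

With $q=0$, part (a) says that the MLE attains the information rate of the best parameter in the family, whether or not $\widehat\theta$ converges.

Part (c) takes the place of (C3) under contamination. The regret term has to be evaluated where the fit has about $\varepsilon\rho$ degrees of freedom. If $W$ is a single point, then $\overline\Gamma=\underline\Gamma$, so the leading terms in (3) and (4) differ only through $\eta$. The outliers used for (4) share the design of a regular subject, so only their responses are unusual.

Part (b) is the functional counterpart of the breakdown results of Maronna (1976) and Dümbgen and Tyler (2005). As in that work, the outliers lie far out along one line. The simulations of Cao et al. include the T process with $\nu=4$, $n=31$ and one outlier among twenty subjects. There $\varepsilon(\rho-1)=34/19>1$, so in our setting the risk is unbounded over the choice of that outlier. This does not conflict with their numerical findings, which concern outliers of moderate size.

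The GP and CN processes tolerate no arbitrary outlier at all.

**Proposition 2.** *If $S$ takes finitely many values and $q\ge1$, then $R^*=\infty$ for every amplitude family and all $n\ge2$, $M\ge1$.*

## 5 Concluding remarks and discussion

The protection given by a heavy-tailed process depends strongly on the kernel family. The thresholds in Theorem 1(i) and (ii) do not depend on $\nu$, or on the choice between the T and SL processes.

The proofs also give a remedy. Suppose that $a$ and the $\phi_l$ in (1) are bounded by a fixed power of $n$. Inequalities (9) and (10) below then yield $R^*\le(1+cr_n)\inf_\theta R(\theta)+c\xi$. In the setting of Theorem 1(i), this raises the tolerated contamination to $\varepsilon=o(1/\log n)$, with no restriction on the length-scales.

We have not treated joint estimation of the marginal mean, the error variance or $\nu$. Our lower bounds use very large outliers, and do not describe outliers of bounded size. For Matérn kernels, we have shown the order $1/\log n$ to be sharp only in the case stated in Theorem 1(iii), where the outlying subjects use repeated covariate values.

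## Supplementary materials

Throughout, $c$ is a positive constant that may change from line to line. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. Put
$$
\ell_m(\theta)=\log\frac{p_m^0(y_m)}{p_\theta(y_m\mid X_m)},\qquad
\bar\ell=\frac1M\sum_m\ell_m,\qquad
\psi(\theta)=\log\{1+n\sup_xC_\theta(x,x)\}.
$$
Then $\mathrm E\bar\ell(\theta)=R(\theta)$, and $I+C_\theta(X)\preceq e^{\psi(\theta)}I$ for every design $X$.

### A. Properties of the working density

**Lemma 1.** *Under (A1), $g$ is decreasing, $g(0)<\infty$, and $d^{\rho/2}g(d)$ is nondecreasing with a limit $g_\infty\in(0,\infty)$. Hence $t\mapsto\log g(e^t)$ is $(\rho/2)$-Lipschitz. If $\Sigma\preceq e^t\Sigma'$ with $t\ge0$, then for all $y$,*
$$
2\log\frac{p_\Sigma(y)}{p_{\Sigma'}(y)}\le\log|\Sigma'|-\log|\Sigma|+\rho t. \tag{5}
$$

*Proof.* The first two assertions follow from the definition and the moment condition. Put $\tilde h(t)=e^{\alpha t/2}h(t)$. Substituting $\log S=v+\log d$ gives
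$$
d^{\rho/2}g(d)=(2\pi)^{-n/2}\int e^{-\rho v/2}\exp(-e^{-v}/2)\,\tilde h(v+\log d)\,dv,
$$
which is positive, bounded and nondecreasing in $d$. For (5), use $y^\top\Sigma^{-1}y\ge e^{-t}y^\top\Sigma'^{-1}y$ and $g(e^{-t}d)\le e^{\rho t/2}g(d)$. ∎

**Lemma 2.** *If $\mathrm ES^{-1}<\infty$, then $2R_m\le L_m+(\mathrm ES^{-1})B_m$. If (A1) holds or $S$ takes finitely many values, then, with $t_n=c\log n$,*
$$
2R_m(\theta)\ge\log|I+e^{-t_n}C_\theta(X_m)|-c, \tag{6}
$$
$$
\psi(\theta)\le2R(\theta)+\Delta+c\log n. \tag{7}
$$

*Proof.* Write $\Sigma=\Sigma_m(\theta)$. Joint convexity of the divergence gives
$$
2R_m\le2\,\mathrm E\,\mathrm D[\mathrm N(f_m,SI),\mathrm N(0,S\Sigma)]=L_m-N_m+(\mathrm ES^{-1})B_m .
$$

For (6), choose $\sigma=n^{-c}$ such that $\sigma^{n/2}\mathrm ES^{-n/2}\le1$. For any $b>0$, a Gaussian integral gives
$$
\int e^{-b\|y-f_m\|^2/2}p_\Sigma(y)\,dy\le\mathrm E|I+bS\Sigma|^{-1/2}
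\le\frac{\mathrm E\max(1,\sigma/S)^{n/2}}{|I+b\sigma\Sigma|^{1/2}}
\le\frac2{|I+b\sigma\Sigma|^{1/2}}.
$$

Let $J=\lceil\log S_m\rceil$. It has exponential tails, so its mean and its entropy $H(J)$ are finite. Let $p^j$ be the density of $y_m$ given $J=j$. Apply the variational inequality $\mathrm D[P,Q]\ge\int F\,dP-\log\int e^F\,dQ$ with $F=-b\|y-f_m\|^2/2$ and $b=e^{-j}/n$. Since $\int Fp^j\ge-1/2$, we obtain
$$
2\mathrm D[p^j,p_\Sigma]\ge\log|I+e^{-j}\sigma n^{-1}C_\theta(X_m)|-1-2\log2 .
$$
Also $p_m^0\ge\mathrm P(J=j)p^j$, and therefore
$$
R_m\ge\sum_j\mathrm P(J=j)\,\mathrm D[p^j,p_\Sigma]-H(J).
$$
The log-determinant is convex in $j$, so Jensen's inequality proves (6).

Finally,
$$
\psi(\theta)\le\log n+\Delta_m+t_n+\log\{1+e^{-t_n}\operatorname{tr}C_\theta(X_m)\}.
$$
The last term is at most the log-determinant in (6). Averaging over $m$ gives (7). ∎

**Lemma 3.** *Assume (A1), (A2) and $r_n':=\{\log(nM)/M\}^{1/2}\le1$. There is a variable $Z\ge0$, depending only on the regular data, such that $\mathrm EZ\le1$ and, simultaneously for all $\theta$,*
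$$
|\bar\ell(\theta)-R(\theta)|\le c+cr_n'\{n(1+Z)+R(\theta)\}.
$$

*Proof.* Fix any vector $f$ and any positive definite $\Sigma$. Let $d=\|\Sigma^{-1/2}(f+S^{1/2}e)\|^2$ and
$$
\bar d(s)=\mathrm E(d\mid S=s)=f^\top\Sigma^{-1}f+s\operatorname{tr}\Sigma^{-1}.
$$
Given $S$, the ratio $d/\bar d(S)$ is a convex combination of variables $(\zeta+\mu)^2/(1+\mu^2)$, with $\zeta$ standard normal. These have mean one, and their moments of order $-1/4$ are bounded uniformly in $\mu$. By convexity, the ratio has the same two properties. Moreover $|\log\{\bar d(S)/\bar d(1)\}|\le|\log S|$. Hence
$$
\mathrm P\{|\log d-\log\bar d(1)|>t\}\le ce^{-t/c},
$$
uniformly in $f$, $\Sigma$ and $n$.

We apply this to the quadratic forms in $p_m^0$ and $p_\theta$ and use the Lipschitz property in Lemma 1. It follows that the independent centred variables $(\ell_m-R_m)/\rho$ have uniformly exponential tails. Bernstein's inequality for such variables (Vershynin, 2018, Theorem 2.8.1) gives
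$$
\mathrm P\big\{|\bar\ell-R|>c\rho(\sqrt{x/M}+x/M)\big\}\le2e^{-x}
$$
for any fixed tuple of covariance matrices.

Use this for the tuples in (A2) at the levels $T_i=2^inM$, $i\ge0$, with $x=(D+3)\log T_i+z$. The total exceptional probability is at most $e^{-z}$. Let $Z$ be the least $z\ge0$ for which none of the exceptional events occurs. Then $\mathrm EZ\le1$.

Given $\theta$, take the first level $T_i$ such that $\Sigma_m(\theta)\preceq e^{T_i}I$ for all $m$. By (6), $\log\lambda_1(\Sigma_m(\theta))\le t_n+2MR(\theta)+c$. Thus $T_i\le cM\{n+R(\theta)\}$, and the corresponding $x$ satisfies
$$
x\le c\log(nM)+cR(\theta)/n+Z.
$$
By (5), passing from $\theta$ to its approximating tuple changes $\bar\ell$ and $R$ by at most a constant. Substituting the bound on $x$ and using $\sqrt{nR}\le n+R$ completes the proof. ∎

The next lemma constructs the outliers for the lower bounds in Theorems 1 and 2.

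**Lemma 4.** *Assume (A1). Let $C^\dagger$ be a kernel in the family or a pointwise limit of such kernels. Let $X$ be any design, and put $\Sigma^\dagger=I+C^\dagger(X)$. One can add $q$ subjects with design $X$ so that every MLE satisfies*
$$
2\bar\ell(\widehat\theta)-\varepsilon(\rho-1)\psi(\widehat\theta)
\le2\bar\ell(C^\dagger)+\varepsilon\log|\Sigma^\dagger|-\varepsilon\rho\log\lambda_1(\Sigma^\dagger)+3. \tag{8}
$$

*Proof.* Give each added subject the response $sv$, where $v$ is a leading unit eigenvector of $\Sigma^\dagger$. For $\Sigma\succeq I$, put $d=s^2v^\top\Sigma^{-1}v$. Up to a term not involving $\Sigma$, the quantity $-2\log p_\Sigma(sv)$ equals
$$
\log|\Sigma|+\rho\log(v^\top\Sigma^{-1}v)+2\log\frac{g_\infty}{d^{\rho/2}g(d)} .
$$
The last term is nonnegative. For $\Sigma=I+C_\theta(X)$, the expression is therefore at least $-(\rho-1)\log\lambda_1(\Sigma)\ge-(\rho-1)\psi(\theta)$. For $\Sigma=\Sigma^\dagger$, it tends to $\log|\Sigma^\dagger|-\rho\log\lambda_1(\Sigma^\dagger)$ as $s\to\infty$.

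By continuity, the log-likelihood of an MLE is at least that of $C^\dagger$ minus one. Multiply this inequality by $-2/M$ and take $s$ large. ∎

### B. Proofs for Section 4

**Proof of Proposition 1.** Fix $\delta>0$ and $\theta_0$ with $\tau_0\in\overline{\mathcal H}_{\theta_0}$. For points $x_1',\dots,x_J'$, let $G_\theta$ be their Gram matrix and let $k_\theta(x)=(C_\theta(x,x_j'))_{j\le J}$. For $\beta\in\mathbb R^J$, put
$$
F_\theta(x)=\{C_\theta(x,x)-k_\theta(x)^\top G_\theta^{-1}k_\theta(x)\}+\{\tau_0(x)-\beta^\top k_\theta(x)\}^2 .
$$
The RKHS at $\theta_0$ is separable, and the kernel sections span a dense subspace of it. We can therefore choose the points and $\beta$ so that $G_{\theta_0}$ is invertible and $\int F_{\theta_0}d\mathcal U<\delta$. By dominated convergence, $\theta_0$ has a neighbourhood $V$ on which $G_\theta$ is invertible and $\int\sup_VF_\theta\,d\mathcal U<\delta$.

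The Gram matrix of the design is the sum of two positive semidefinite matrices. One has rank at most $J$. The diagonal of the other is given by the first term of $F_\theta$. We also have
$$
\log|I+P+Q|\le\log|I+P|+\operatorname{tr}Q\quad(P,Q\succeq0),
$$
and the ridge regression identity
$$
B(\theta)=\min_f\Big[\|f\|_{\mathcal H_\theta}^2+\sum_i\{\tau_0(x_i)-f(x_i)\}^2\Big].
$$
Taking $f=\beta^\top k_\theta$ gives
$$
\sup_V(L+B)\le J\log(1+cn)+\sup_V\beta^\top G_\theta\beta+\sum_i\sup_VF_\theta(x_i).
$$
After division by $n$, the right side converges almost surely and in mean to a constant below $\delta$. Lemma 2 now gives (a), and a finite cover of $\Theta_0$ gives (b). ∎

**Proof of Theorem 2.** Put $\xi=nr_n(1+Z)$. Both $\log n$ and $\varepsilon\rho\log n$ are at most $c\xi$. Write $\widehat R=R(\widehat\theta)$, which is finite by Lemma 2.

Suppose that $G\ge0$ bounds $2\log\{p_{\widehat\theta}(y\mid X)/p_\theta(y\mid X)\}$ for all $y$ and $X$. The definition of an MLE gives $2\bar\ell(\widehat\theta)\le2\bar\ell(\theta)+\varepsilon G+2/M$. By Lemma 3,
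$$
(2-cr_n)\widehat R\le(2+cr_n)R(\theta)+\varepsilon G+c\xi. \tag{9}
$$
The comparison point $\theta$ may depend on the data.

*Part (a).* By (5), we may take
$$
G=\rho\{\psi(\theta)+\psi(\widehat\theta)\}. \tag{10}
$$
Substituting (7) into (9) gives
$$
(2-2\varepsilon\rho-cr_n)\widehat R\le(2+2\varepsilon\rho+cr_n)R(\theta)+2\varepsilon\rho\Delta+c\xi .
$$
Divide by the coefficient on the left and take the infimum over $\theta$.

*Part (b).* Apply Lemma 4 with $C^\dagger\equiv a$, so that $|\Sigma^\dagger|=\lambda_1(\Sigma^\dagger)=1+na$. Since $g$ is decreasing and bounded,
$$
2\bar\ell(C^\dagger)\le\log(1+na)+c',\qquad 2\bar\ell(\widehat\theta)\ge-c',
$$
where $c'$ depends on the regular data but not on $a$. Hence
$$
\varepsilon(\rho-1)\psi(\widehat\theta)\ge\{\varepsilon(\rho-1)-1\}\log(1+na)-2c'-3 .
$$
Let $a\to\infty$ and use (7).

*Part (c), upper bound.* For fixed $w$, the function $L(u,w)$ is convex and increases to infinity in $u$. Its derivative is $N(u,w)$, which tends to zero as $u\to-\infty$. The function $B(u,w)$ is nonincreasing. Thus Lemma 2 gives
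$$
2R(u,w)\le L(u,w)+cA_n\qquad(u\ge0). \tag{11}
$$

We may assume that $\overline\Gamma(k)<\infty$. Write $\widehat\theta=(\widehat u,\widehat w)$. There is then a point $u_1$ with $N(u_1,\widehat w)=k$. Put $u_2=\max(u_1,0)$ and $L_2=L(u_2,\widehat w)$, so that $L_2\le\overline\Gamma(k)+A_n$.

If $\widehat u<0$, compare with $\theta=(0,\widehat w)$. By (5) and Hadamard's inequality, we may take $G=n\log2$. Then (9) gives $\widehat R\le c(A_n+\xi)$. If $0\le\widehat u\le u_2$, then (3) follows directly from (11).

It remains to consider $\delta=\widehat u-u_2>0$. Compare with $\theta=(u_2,\widehat w)$, for which (5) allows $G=\rho\delta$. With $Y=2\widehat R-L_2$, we obtain
$$
Y\le\varepsilon\rho\delta+\mathcal E,\qquad\mathcal E=cr_n(\widehat R+L_2)+c(A_n+\xi).
$$
If $\delta\le t_n$, then $\varepsilon\rho\delta\le c\xi$. If $\delta>t_n$, then (6) and convexity give $Y+c\ge k(\delta-t_n)>0$, and so
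$$
\varepsilon\rho\delta\le\varepsilon\rho t_n+\frac{Y+c}{1+\eta}.
$$
In both cases $Y\le c\mathcal E$. For small $r_n$, this rearranges to (3).

*Part (c), lower bound.* Since $\underline\Gamma$ is nondecreasing, we may take $k=(1-\eta)\varepsilon\rho$. Let $\theta^\dagger=(u^\dagger,w^\dagger)$ have $u^\dagger\ge0$, and put $L^\dagger=L(\theta^\dagger)$. Apply Lemma 4 at the design of a regular subject with $L_m(\theta^\dagger)\le L^\dagger$.

We have $\lambda_1(\Sigma^\dagger)\ge e^{u^\dagger}$ and $\psi(\widehat\theta)\le\widehat u_++\log(1+n)$, where $\widehat u_+=\max(\widehat u,0)$. Lemma 3 and (11) turn (8) into
$$
(2-cr_n)\widehat R-\varepsilon\rho\widehat u_+\le(1+cr_n)L^\dagger-\varepsilon\rho u^\dagger+c(A_n+\xi). \tag{12}
$$

Let $\Phi=\sup_{u,w}\{ku-L(u,w)\}$, so that $\Phi\ge-A_n$. Suppose first that $\Phi=\infty$. For small $r_n$ we have $(1+cr_n)k\le\varepsilon\rho$, so the right side of (12) can be made arbitrarily negative. This forces $\widehat u\to\infty$, and (7) gives $R^*=\infty$.

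Now let $\Phi<\infty$, and fix any finite $T\le\underline\Gamma(k)$. Choose $\theta^\dagger$ with $ku^\dagger-L^\dagger\ge\Phi-1$. As long as $N<k$, increasing $u^\dagger$ increases $ku^\dagger-L^\dagger$. We can therefore also arrange that $L^\dagger\ge T$. If $u^\dagger<0$, then $T\le A_n$ and there is nothing to prove for this $T$. Otherwise (12) applies.

Put $\delta=\widehat u_+-u^\dagger$ and $Y=2\widehat R-L^\dagger$. We claim that
$$
Y\ge k\delta-c(A_n+\xi). \tag{13}
$$
If $\widehat u\ge0$, this follows from (6), which gives $2\widehat R\ge k(\widehat u-t_n)-\Phi-c$. If $\widehat u<0$, it follows from $\widehat R\ge0$ and $L^\dagger-ku^\dagger\le1-\Phi\le1+A_n$.

On the other hand, (12) says that
$$
\varepsilon\rho\delta\ge Y-cr_n(\widehat R+L^\dagger)-c(A_n+\xi).
$$
Multiplying by $1-\eta$ and using (13), we get
$$
\eta Y\ge-cr_n(\widehat R+L^\dagger)-c(A_n+\xi).
$$
Thus $(2+cr_n)\widehat R\ge T-c(A_n+\xi)$. Letting $T\uparrow\underline\Gamma(k)$ proves (4). ∎

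**Proof of Proposition 2.** Fix $a_0>0$, a design $X$, and $\theta^\dagger$ with $e^{u^\dagger}\ge2(1+na_0)$. Add one subject with design $X$ and response $sv$, where $v$ is a leading unit eigenvector of $\Sigma^\dagger=I+C_{\theta^\dagger}(X)$.

Its quadratic form at $\theta^\dagger$ is $d=s^2/\lambda_1(\Sigma^\dagger)$. At every $\theta$ with $e^u\le a_0$, the form is at least $s^2/(1+na_0)\ge2d$. Now
$$
g(2d)/g(d)\le e^{-d/(2\max S)}\to0\quad\text{as }s\to\infty.
$$
The other factors of the likelihood do not involve $s$ and are bounded above uniformly in $\theta$. Hence every MLE has $e^{\widehat u}>a_0$ when $s$ is large. Since $a_0$ is arbitrary, (7) gives $R^*=\infty$. ∎

### C. Proof of Theorem 1

**Lemma 5.** *Condition (A2) holds, with $D$ independent of the designs, for the three families in Theorem 1. It also holds for $\{aK:a>0\}$, for any kernel $K$ with unit diagonal.*

*Proof.* Multiplying a positive semidefinite summand of $\Sigma_m$ by $e^{O(1/T)}$ changes $\Sigma_m$ by a factor $e^{O(1/T)}$ in the matrix order. Since all our matrices dominate $I$, so does a perturbation of norm $O(1/T)$. As $T\ge n$, a bounded number of such steps is permitted in (A2).

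Consider (1), with $\Sigma_m\preceq e^TI$ for all $m$. Each of the numbers $a$ and $\phi_l\max_m\sum_iz_l(x_{mi})^2$ is at most $e^T$. Replace it by zero if it is below $T^{-2}$, and otherwise round it down to a power of $e^{1/T}$. This leaves $O(T^2)$ values for each number. The same step settles the family $\{aK\}$.

Next fix a coordinate $k$. There are at most $T^2$ nonzero numbers $\delta=(x_{mik}-x_{mjk})^2/2$. If there are none, $w_k$ is irrelevant. The factor $e^{-w_k\delta}$ is within $e^{-2T}$ of zero or one unless $e^{-2T}\le w_k\delta\le2T$. This condition confines $\log w_k$ to an interval of length at most $4T$.

If $\log w_k$ lies outside the union of these intervals, move it to the nearest point of the union. Each factor changes by at most $e^{-2T}$, so $\Sigma_m$ changes by $O(ne^{-T})$ in norm. Now round $\log w_k$ to a multiple of $T^{-2}$, which leaves $O(T^5)$ values. Call the rounded vector $w'$.

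The spectral measure of $K_w$ is $\mathrm N(0,\operatorname{diag}w)$. On the set $\sum_k\omega_k^2/w_k\le8T$, its density is at most $e^{c/T}$ times the density for $w'$. The complement has mass at most $2^{p/2}e^{-2T}$. Hence
$$
aK_w(X_m)\preceq e^{c/T}aK_{w'}(X_m)+cne^{-T}I,
$$
and the same holds with $w$ and $w'$ exchanged. This proves (A2) for (1) and its subfamilies.

For Matérn kernels, the log spectral density is Lipschitz in $\log w$, uniformly in $\omega$. It suffices to round $a$ as above and to use a grid of mesh $1/T$ for $\log w$. ∎

All the stationary kernels considered have positive spectral densities. If $f\in L^2(\mathcal U)$ is orthogonal to every kernel section, then $\iint K(x,x')f(x)f(x')\,d\mathcal U\,d\mathcal U=0$. The Fourier transform of $f\,d\mathcal U$ then vanishes, so $f=0$. Thus each RKHS is dense in $L^2(\mathcal U)$, and adding linear terms preserves this.

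Proposition 1(b), with dominated convergence over the law of the curves, now gives
$$
\mathrm E\inf_\theta R(\theta)=o(n)\ \text{ in (i)},\qquad\mathrm EA_n=o(n)\ \text{ in (ii) and (iii)}. \tag{14}
$$

**Part (i).** We have
$$
\Delta_m\le\sum_l\log\{\sup_xz_l(x)^2/z_l(x_{m1})^2\},
$$
so $\mathrm E\Delta=O(1)$. If $\limsup\varepsilon n<1$, then (A3) holds, and Theorem 2(a) with (14) gives consistency. The other assertion follows from Theorem 2(b).

**Part (ii).** We estimate $L$ through the Taylor expansion
$$
K_w(x,x')=e^{-\sum_kw_kx_k^2/2}\,e^{-\sum_kw_kx_k'^2/2}\sum_{\beta\in\mathbb N_0^p}\frac{w^\beta x^\beta x'^\beta}{\beta!}. \tag{15}
$$
List the multi-indices as $\beta_1,\beta_2,\dots$ in order of degree. Put $d_j=|\beta_j|$ and $b_j=d_j\log d_j$, with $b_1=0$. Counting monomials gives
$$
d_j\sim(p!\,j)^{1/p},\qquad b_j\sim\frac1p(p!\,j)^{1/p}\log j,\qquad\sum_{i\le j}b_i\sim\frac p{p+1}jb_j. \tag{16}
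$$

*Step 1: an upper bound on the eigenvalues.* The terms of (15) of degree below $d_j$ form a kernel of rank less than $j$. Bounding the trace of the remainder gives
$$
\lambda_j(K_w(X_m))\le n\sum_{i\ge d_j}\frac{c^i}{i!}\le n\exp(-b_j+cd_j+c). \tag{17}
$$

*Step 2: a lower bound on $L$.* Fix a subject, omit its index, and let $V_j=(x_i^{\beta_l})_{i,l\le j}$. If $V_{j-1}$ is invertible, then $\det V_j/\det V_{j-1}=P(x_j)$. Here $P$ is $x^{\beta_j}$ plus a linear combination of earlier monomials, with coefficients depending only on $x_1,\dots,x_{j-1}$.

Integrate $P$ against the product Chebyshev polynomial of index $\beta_j$, under the product arcsine law. Every earlier monomial has a smaller exponent in some coordinate and contributes zero. The integral is therefore $2^{-d_j}$, and so $\sup_{\mathcal X}|P|\ge2^{-d_j}$.

We use the inequality of Brudnyi and Ganzburg (1973). For a polynomial $P$ of degree at most $d$, a convex body $\mathcal X\subset\mathbb R^p$ and a measurable $F\subset\mathcal X$ of positive volume,
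$$
\sup_{\mathcal X}|P|\le\{4p\operatorname{vol}(\mathcal X)/\operatorname{vol}(F)\}^d\sup_F|P|.
$$
Since $\mathcal U$ has a bounded density, it follows for $j\ge2$ and $t>0$ that
$$
\mathrm P\{|P(x_j)|\le(t/2)^{d_j}\mid x_1,\dots,x_{j-1}\}\le ct .
$$
By induction, $V_j$ is almost surely invertible and $\mathrm E(-\log|\det V_j|)_+\le cjd_j$.

The determinant of $I+e^uK_w(X_m)$ is at least the leading $j\times j$ minor of $e^uK_w(X_m)$. In that minor, keep only the first $j$ terms of (15), and use $\log\beta_i!\le b_i$. Averaging over subjects gives, for $2\le j\le n$,
$$
L(u,w)\ge ju-\sum_{i\le j}b_i-Z_j. \tag{18}
$$
Here $Z_j\ge0$ does not depend on $(u,w)$, and $\mathrm EZ_j\le cjd_j$.

*Step 3: the limit of $L$.* Fix $\gamma'\in(0,\infty)$, and put $k=\gamma'(n/\log n)^{p/(p+1)}$ and $b=b_{\lceil k\rceil}$. Then $b/\log n\to\infty$, and by (16),
$$
\frac{kb}{(p+1)n}\to\Lambda(\gamma'):=\frac{(p!)^{1/p}}{(p+1)^2}\,\gamma'^{\,1+1/p}.
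$$
We claim that, for each $t>0$,
$$
\sup_w\Big|\frac{L(tb,w)}{kb}-\frac{t^{p+1}}{p+1}\Big|\to0\quad\text{in probability}. \tag{19}
$$
The lower estimate follows from (16) and (18) with $j=\lfloor t^pk\rfloor$.

For the upper estimate, use (17). An index $j\le(2t)^pk$ contributes at most $b\{t-(j/k)^{1/p}\}_++o(b)$ to $L_m(tb,w)$, uniformly in $j$ and $w$. For large $n$, the other indices together contribute at most $cn^2e^{-tb/2}=o(1)$. Since $\int_0^\infty(t-s^{1/p})_+\,ds=t^{p+1}/(p+1)$, this proves (19).

*Step 4: the limits of $\overline\Gamma$ and $\underline\Gamma$.* Fix $\delta\in(0,1)$. By convexity, the derivative $N$ is bounded by difference quotients of $L$. Applying (19) at $t=1-\delta$, $1$ and $1+\delta$ shows that, with probability tending to one,
$$
N((1-\delta)b,w)<k<N((1+\delta)b,w)\quad\text{for all }w.
$$
Using (19) again and letting $\delta\downarrow0$, we find that $\overline\Gamma(k)/n$ and $\underline\Gamma(k)/n$ both tend to $\Lambda(\gamma')$ in probability.

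The first convergence also holds in mean. Indeed, if $u\ge0$ and $N(u,w)\le k$, then $L(u,w)\le n\log2+ku$. By (18) with $j=\lceil2k\rceil$, we also have $2ku\le L(u,w)+cn+Z_j$. For $u<0$ we have $L(u,w)\le n\log2$. Hence $\overline\Gamma(k)\le cn+Z_j$ with $\mathrm EZ_j=o(n)$, which gives uniform integrability.

*Step 5: conclusion.* If $\gamma<\infty$, then (A3) holds. For $\gamma'>\gamma$, inequality (3) with a small $\eta$ and (14) give $\limsup\mathrm ER^*/n\le\Lambda(\gamma')/2$. For $0<\gamma'<\gamma$, inequality (4) and Fatou's lemma give $\liminf\mathrm ER^*/n\ge\Lambda(\gamma')/2$. Letting $\gamma'\to\gamma$ proves (2).

If $\gamma=\infty$, replace $q$ by $\min(q,\lceil M/\log^2n\rceil)$. This does not increase $R^*$, ensures (A3), and leaves $\gamma=\infty$. The lower bound then applies for every finite $\gamma'$.

**Part (iii), consistency.** Let $K$ be a Matérn Gram matrix at two or more distinct points of the cube. Let $\delta_i$ be the distance from point $i$ to its nearest neighbour. The entry $(K^{-1})_{ii}$ is the least squared RKHS norm of a function equal to one at point $i$ and zero at the others.

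We use a standard argument from scattered data approximation (Wendland, 2005). Take a smooth bump $\varphi$ supported in the open unit ball, with $\varphi(0)=1$. The squared norm of $\varphi((\cdot-x_i)/\delta_i)$ is at most
$$
c\int\delta_i^{2p}|\widehat\varphi(\delta_i\omega)|^2(1+\|\omega\|^2)^{\varsigma+p/2}d\omega\le c\delta_i^{-2\varsigma}.
$$
Therefore, uniformly in $w$,
$$
\operatorname{tr}K^{-1}\le c\sum_i\delta_i^{-2\varsigma}. \tag{20}
$$

Put $Q_m=\sup_w\operatorname{tr}K_w(X_m)^{-1}\ge1$. Since $\mathrm P(\delta_i\le t)\le cnt^p$, we have $\mathrm E\log Q_m\le c\log n$.

Take $k=2\varepsilon\rho+1$, which is eventually below $n/4$. If $e^u\ge Q_m$, then $N_m(u,w)\ge n/2$. So $N(u,w)\le k$ implies that $u<\log Q_m$ for at least half of the subjects, and hence that $u\le2M^{-1}\sum_m\log Q_m$.

The inequality $\log(1+x)\le\{1+\log(1+x)\}x/(1+x)$ gives $L\le N\{1+\log(1+ne^u)\}$. It follows that $\mathrm E\overline\Gamma(k)\le ck\log n=o(n)$. Now (3) and (14) give consistency.

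**Part (iii), sharpness.** Here $\varsigma=1/2$ and $p\ge2$. Partition the cube into at most $j$ cells of diameter at most $cj^{-1/p}$. Project the kernel sections onto the span of the sections at the cell centres. This writes $K(X_m)$ as a matrix of rank at most $j$ plus a positive semidefinite matrix of trace at most $cnj^{-1/p}$. Weyl's inequality then bounds $\lambda_{2j}$ by $cnj^{-1-1/p}$. Since also $\lambda_1\le n$,
$$
\lambda_j(K(X_m))\le cnj^{-1-1/p}\qquad(1\le j\le n). \tag{21}
$$

Take $a^\dagger=n^{1+1/p}$. By (21), $L_m(a^\dagger)\le n\log n+cn$. Since $p\ge2$, we have $\mathrm E\delta_i^{-1}\le cn^{1/p}$, so (20) gives $\mathrm E\operatorname{tr}\Sigma_m(a^\dagger)^{-1}\le c$.

For the T process, $g(d)\propto(\nu+d)^{-\rho/2}$ and $\mathrm ES^{-1}=1$. Given the design, Jensen's inequality and $\mathrm E\log\|e\|^2\ge\log n-c/n$ yield
$$
2R_m=L_m+\rho\,\mathrm E\log\frac{\nu/S+e^\top\Sigma_m^{-1}e}{\nu/S+\|e\|^2}
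\le L_m+\rho\log(\nu+\operatorname{tr}\Sigma_m^{-1})-n\log n+c .
$$
Thus $\mathrm ER(a^\dagger)=O(n)$.

Apply Lemma 4 at $a^\dagger$, with a design whose $n$ points coincide. Together with Lemma 3, it gives
$$
\varepsilon(\rho-1)\log\frac{1+na^\dagger}{1+n\widehat a}\le2\bar\ell(a^\dagger)-2\bar\ell(\widehat a)+3\le O_{\mathrm P}(n).
$$
Since $\varepsilon\log n\to\infty$, we have $\widehat a\ge n^{1/2+1/p}$ with probability tending to one.

It remains to bound the risk below at all such amplitudes. Put $j=\lfloor c_1n\rfloor$ with $0<c_1\le1/8$. Go through the design of one subject, accepting a point if it is at least $c_2j^{-1/p}$ from all the points already accepted. Choose $c_2$ small, depending only on $\mathcal U$. Until $2j$ points have been accepted, each new point is then accepted with conditional probability at least $1/2$. So $2j$ points are accepted with probability tending to one.

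On that event, apply (20) to the Gram matrix of these $2j$ points. Its inverse has trace at most $cj^{1+1/p}$, so its $j$th eigenvalue is at least $j^{-1/p}/c$. By interlacing, $\lambda_j(K(X_m))\ge j^{-1/p}/c$. By (21), $\lambda_{n-j+1}(K(X_m))\le cn^{-1/p}$. Neither constant depends on $c_1$. For small $c_1$ and large $n$, therefore,
$$
1+a\lambda_j\ge4(1+a\lambda_{n-j+1})\quad\text{for all }a\ge n^{1/2+1/p}.
$$

Let $F$ be the set of responses whose projection on the first $j$ eigenvectors is no longer than their projection on the last $j$. Under $p_m^0$, which is spherical, $F$ has probability $1/2$. Under the working density, its probability is at most $\mathrm P(4\chi_j^2\le\tilde\chi_j^2)\le e^{-j/c}$, where the two chi-squared variables are independent. The data-processing inequality gives
$$
R_m(a)\ge j/(2c)-\log2\quad\text{for all }a\ge n^{1/2+1/p}.
$$
With probability tending to one, this holds for at least half of the regular subjects. Hence $\liminf\mathrm ER^*/n>0$. ∎

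## References

Brudnyi YuA and Ganzburg MI. On an extremal problem for polynomials in $n$ variables. *Math USSR Izv* 1973; 7: 345–356.

Cao C, Shi JQ and Lee Y. Robust functional regression model for marginal mean and subject-specific inferences. 2017; arXiv:1705.05618.

Donoho DL and Huber PJ. The notion of breakdown point. In: *A Festschrift for Erich L. Lehmann*. Belmont: Wadsworth, 1983, pp. 157–184.

Dümbgen L and Tyler DE. On the breakdown properties of some multivariate M-functionals. *Scand J Stat* 2005; 32(2): 247–264.

Lopuhaä HP, Gares V and Ruiz-Gazen A. S-estimation in linear models with structured covariance matrices. 2022; arXiv:2208.01939.

Maronna RA. Robust M-estimators of multivariate location and scatter. *Ann Stat* 1976; 4(1): 51–67.

Qaqish A, Banerjee S and Li D. Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. 2026; arXiv:2610.10080.

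Seeger MW, Kakade SM and Foster DP. Information consistency of nonparametric Gaussian process methods. *IEEE Trans Inform Theory* 2008; 54(5): 2376–2382.

Shi JQ, Wang B, Murray-Smith R, et al. Gaussian process functional regression modelling for batch data. *Biometrics* 2007; 63(3): 714–723.

van der Vaart A and van Zanten H. Information rates of nonparametric Gaussian process methods. *J Mach Learn Res* 2011; 12: 2095–2119.

Vershynin R. *High-Dimensional Probability*. Cambridge: Cambridge University Press, 2018.

Wang B and Shi JQ. Generalized Gaussian process regression model for non-Gaussian functional data. *J Am Stat Assoc* 2014; 109(507): 1123–1133.

Wang Z, Noh M, Lee Y and Shi JQ. A robust t-process regression model with independent errors. 2017; arXiv:1707.02014.

Wang Z, Shi JQ and Lee Y. Extended T-process regression models. 2016; arXiv:1511.03402.

Wendland H. *Scattered Data Approximation*. Cambridge: Cambridge University Press, 2005.
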